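# A Square-root Barrier for Backward Mappings and Time-varying Discrete Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable estimators of Markov random fields (MRFs) often pass estimated moments through a *backward mapping*. For sparse Gaussian MRFs with bounded precision matrices, this step magnifies entrywise errors by a constant. We determine the magnification for binary MRFs with $n$ variables, maximum degree $d\ge4$, and couplings bounded by $\beta$. Whenever $(d-1)\tanh\beta>1$, it is $\Theta(\sqrt n)$, regardless of computing power, and it stays so when all moments of order up to about $d/2$ are supplied. In particular, two models with different graphs and no weak edges can agree on all these moments to within $O(n^{-1/2})$. The magnification is bounded when $d\beta\le 1-o_d(1)$, or when moments of order $\lceil d/2\rceil+2$ are available. We then obtain the minimax rate for inferring a time-varying MRF with slowly drifting marginals from one sample at each of $T+1$ times. The rate is $(\log(nT)/T)^{1/3}$ in the weak-coupling regime and $(\sqrt n\log(nT)/T)^{1/3}$ above the threshold, for $d\ge6$.

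## 1 Introduction

Many large systems are recorded in binary form. A neuron fires or is silent, and a security has a calm or a volatile day. The interactions among such variables change over time, and there is often only one observation of each state of the network. *Time-varying discrete MRFs* model these data by a sequence of sparse graphs. Since one observation says little, inference must pool nearby times, usually on the grounds that low-order marginals drift slowly.

### 1.1 Estimation via Backward Mappings

Fattahi and Gómez [1], building on Yang, Lozano and Ravikumar [2], split this task in two. An approximate backward mapping turns averaged moments into a rough estimate of the parameters. An $\ell_0$-regularized program, which they solve for all regularization levels at once, then imposes sparsity. The guarantees require the mapping to have small bias and a small $\ell_\infty$ Lipschitz constant. They obtain both for Gaussian MRFs. For discrete MRFs, three questions remain.

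First, their bounds contain a bias that does not decrease with the sample size, which they attribute to the NP-hardness of the exact backward mapping. Would unlimited computation remove it?

Second, if pairwise moments are inadequate, do moments of somewhat higher order help?

Finally, averaging over time produces systematic errors in the moments. Can any estimator, even one that uses the raw data, track a discrete MRF when $T$ is polylogarithmic in $n$?

### 1.2 Our contributions

Above the tree uniqueness threshold $(d-1)\tanh\beta=1$, all three answers are negative, and we find the exact order of the loss.

- **Sharp conditioning:** An entrywise moment error $\epsilon$ leaves a parameter uncertainty of order $1\wedge\sqrt n\,\epsilon$, and leaves of order $\epsilon^2n$ edges undetermined. This holds for every moment order up to about $d/2$ (Theorem 1).
- **Limits of the barrier:** The dependence on $n$ disappears below a coupling strength that is asymptotic to the threshold as $d$ grows. It also disappears at moment order $\lceil d/2\rceil+2$ (Theorem 2).
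- **Minimax rates over time:** With Lipschitz marginals and one sample per time, a small constant error requires $T\asymp\sqrt n\log n$ above the threshold when $d\geq 6$, against $T\asymp\log n$ at weak coupling (Theorem 3).

**Notations.** For $x\in\{\pm1\}^n$ we write $x_S=\prod_{i\in S}x_i$ and $\partial_iF=\frac12(F|_{x_i=1}-F|_{x_i=-1})$. The Euclidean norm of the coefficients of an affine function $g$ is $|g|$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "large", depend only on $d$ and $\beta$.

## 2 Problem Formulation

We consider binary pairwise MRFs, or Ising models,

$$
\mathbb P_\theta(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad \theta=(h,J).
$$

The variables are called spins, and the edges are the pairs with $J_{ij}\ne0$. Let $\mathcal I$ be the class of models on $n$ spins with maximum degree at most $d$, $|J_{ij}|\le\beta$ and $|h_i|\le1$.

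The *local field* at $i$ is $H_i=h_i+\sum_jJ_{ij}x_j$. The mean of $x_i$ given the other spins is $\tanh H_i$, so for every $F$,

$$
\mathbb E[(x_i-\tanh H_i)F]=\mathbb E[\operatorname{sech}^2(H_i)\,\partial_iF].\tag{1}
$$

On the convex hull of $\mathcal I$ we have $|H_i|\le1+d\beta$. Every configuration of at most $2d$ spins therefore has probability $\gtrsim1$, and

$$
\mathbb E g^2\gtrsim|g|^2\quad\text{for every affine function $g$ of at most $2d$ spins.}\tag{2}
$$

### 2.1 Recovering Parameters from Moments

Let $\mu_k(\theta)=(\mathbb E_\theta x_S)_{1\le|S|\le k}$ and $\mu=\mu_2$. Up to a fixed linear change of coordinates, $\mu$ lists the node-wise and edge-wise marginals used in [1].

A mapping $\widetilde F^*$ has *bias* $\Delta=\sup_{\theta\in\mathcal I}\|\widetilde F^*(\mu_k(\theta))-\theta\|_\infty$. Following [1], it is *$(L,\alpha)$-locally Lipschitz* if it is $L$-Lipschitz in $\ell_\infty$ on the valid moment vectors within distance $\alpha$ of $\mu_k(\theta)$, for each $\theta\in\mathcal I$. Moments with error $\epsilon\le\alpha$ then give parameters with error at most $\Delta+L\epsilon$.

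**Example (Gaussian MRFs).** Precision and covariance matrices satisfy $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$. If $\Theta$ and $\Theta'$ have bounded absolute row sums, entrywise errors grow by a constant factor, however strong the dependence is.

## 3 Related Work

**Backward mappings.** Computing the exact backward mapping of a discrete MRF is hard [3, 4]. Those results concern running time, whereas ours concern information. Cocco and Monasson [5] argue that the inverse Ising problem can be well conditioned even when correlations have long range. Bento and Montanari [6] show that several simple algorithms fail at strong coupling. They also give models with nearly equal low-order marginals, but with degrees growing with $n$. Dimension-free stability is known for a given graph at sufficiently weak coupling [7]. Our Lemma 1 is a version of the known strong convexity of the log-partition function; see [8].

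Santhanam and Wainwright [9, Lemma 6 of the arXiv version] state that zero-field models with distinct graphs have pairwise moments separated by a dimension-free constant. Theorem 1(b) is a counterexample to that statement. Logarithmic sample complexity from i.i.d. data is not in question, since it is attained by other methods [10, 11].

**Higher-order moments.** Jayakumar et al. [12] learn Ising models from approximate moments of order proportional to the $\ell_1$ width, and ask about the power of lower orders. Theorems 1 and 2 address this question for bounded degree and worst-case moment errors.

**Time-varying MRFs.** Kernel estimators for Gaussian and nonparanormal models have rates that depend logarithmically on the dimension [13, 14]. Guarantees for Ising models typically restrict how the *couplings* change, as in [15]. The assumption in [1] is on the *marginals*, which are directly observable. Theorem 3 shows that this distinction has a polynomial cost.

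**Techniques.** We borrow random regular graphs as ordered gadgets from [16], parity constraints on graphs from Tseitin [17], and the idea of hiding a computation from a few probes from [18]. Our sparsification combines Maurey's sampling argument with vector balancing [19]. Lemma 7 is a discrete form of the Helffer–Sjöstrand argument [20].

## 4 Main Results

The best possible behavior of a backward mapping is described by the modulus

$$
\boxed{\ \omega_k(\epsilon)=\sup\big\{\|\theta-\theta'\|_\infty:\ \theta,\theta'\in\mathcal I,\ \|\mu_k(\theta)-\mu_k(\theta')\|_\infty\le\epsilon\big\}.\ }
$$

**Theorem 1 (Square-root barrier).** *Suppose that $d\ge4$, $(d-1)\tanh\beta>1$, $2\le k\le2\lfloor d/4\rfloor+1$, and $n$ is large.*

- **(a) Parameters.** *For every $\epsilon>0$, we have $\omega_k(\epsilon)\asymp1\wedge\sqrt n\,\epsilon$.*
- **(b) Graphs.** *There are $c,J_{\min}>0$, depending only on $d$ and $\beta$, with the following property. For every $\epsilon\in(0,1]$, there are two zero-field models in $\mathcal I$, with all nonzero couplings of magnitude at least $J_{\min}$, whose moments $\mu_k$ differ by at most $\epsilon$ and whose graphs differ in at least $\lfloor c\epsilon^2n\rfloor$ edges. Any two such models differ in $O(\epsilon^2n)$ edges.*

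An $(L,\alpha)$-locally Lipschitz mapping satisfies $\omega_k(\epsilon)\le2\Delta+L\epsilon$ for $\epsilon\le\alpha$. Taking $\epsilon=\alpha\wedge n^{-1/2}$ shows that, in the setting of Theorem 1, every mapping has

$$
L\gtrsim\sqrt n\qquad\text{or}\qquad\Delta\gtrsim1\wedge\sqrt n\,\alpha .
$$

Thus dimension-free $L$ and $\alpha$ force a constant bias. The next theorem shows that the hypotheses on $\beta$ and $k$ are close to necessary.

**Theorem 2 (Stable regimes).** *We have $\omega_k(\epsilon)\lesssim\epsilon$ in each of the following cases.*

- **(a) Weak coupling.** *$k\ge2$ and $d\beta^2\le c_0(1-d\beta)^5$, where $c_0>0$ is an absolute constant.*
- **(b) High order.** *$k\ge\lceil d/2\rceil+2$, with $\beta$ arbitrary.*

Case (a) covers $d\beta\le1-(c_0d)^{-1/5}$, while the threshold in Theorem 1 is at $d\beta=1+O(1/d)$. When $4$ divides $d$, Theorems 1 and 2(b) settle every order $k\ge2$ above the threshold.

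We prove the upper bounds of Theorem 1 now. The lower bounds are proved in §5, and Theorem 2 in §6.

**Lemma 1.** *Let $\theta,\theta'\in\mathcal I$ and $\epsilon=\|\mu(\theta)-\mu(\theta')\|_\infty$. The symmetrized Kullback–Leibler divergence $\mathsf S$ between the two models satisfies $\|\theta-\theta'\|_2^2\lesssim\mathsf S\lesssim n\epsilon^2$.*

*Proof.* Let $\mathcal H$ be the difference of the two exponents, so that $\partial_i\mathcal H=e_i:=H_i'-H_i$. Along the segment from $\theta$ to $\theta'$,

$$
\mathsf S=\langle\theta'-\theta,\mu(\theta')-\mu(\theta)\rangle=\int_0^1\operatorname{Var}_t(\mathcal H)\,dt .
$$

Partition the union of the two graphs into $2d+1$ independent sets. Conditioning on the spins outside one set $I$ gives $\operatorname{Var}_t(\mathcal H)\ge\sum_{i\in I}\mathbb E_t[\operatorname{sech}^2(H_i^t)e_i^2]$. Summing over the sets and using (2) yields $\mathsf S\gtrsim\|\theta-\theta'\|_2^2$.

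The vector $\theta-\theta'$ has at most $(d+1)n$ nonzero entries. Hence $\mathsf S\le\epsilon\sqrt{(d+1)n}\,\|\theta-\theta'\|_2\lesssim\epsilon\sqrt{n\mathsf S}$. ∎

Since $\mathcal I$ is bounded, and each differing edge contributes at least $J_{\min}^2$ to $\|\theta-\theta'\|_2^2$, both upper bounds follow.

## 5 Worst-case Construction

The main result of this section is the following.

**Proposition 1.** *Suppose that $(d-1)\tanh\beta>1$, $m\ge1$ and $2m+2\le d$. There are constants $a_0,J_{\min}>0$ such that, for all large $n$, there are zero-field models $\theta(a,z)\in\mathcal I$, indexed by $|a|,|z|\le a_0$, with these properties.*

1. *Two distinguished spins $u,u'$ have coupling $\operatorname{artanh}a$. The set of other edges does not depend on $(a,z)$, and their couplings have magnitude at least $J_{\min}$.*
2. *$\|\mu_m(\theta(a,-a))-\mu_m(\theta(a',-a'))\|_\infty\lesssim|a-a'|/\sqrt n$.*
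3. *If $m$ is odd, then $\|\mu_{m+2}(\theta(a,0))-\mu_{m+2}(\theta(0,a))\|_\infty\lesssim|a|/\sqrt n$.*

*Proof of the lower bounds in Theorem 1.* Take $m=2\lfloor d/4\rfloor-1$. For (a), use property 3 with $a$ a small multiple of $1\wedge\sqrt n\,\epsilon$.

For (b), take $a=a_0$ on $n_1=\lceil C/\epsilon^2\rceil$ spins, and decrease $J_{\min}$ to at most $\operatorname{artanh}a_0$. Use $\lfloor n/n_1\rfloor$ disjoint copies of each model, leaving the remaining spins isolated. A moment of order at most $k$ factors over at most $k$ copies. The moments therefore differ by $O(n_1^{-1/2})$, which is at most $\epsilon$ for large $C$. ∎

In §5.1 and §5.2 we find functions $f,f'$ of many other spins that low-order moments cannot distinguish from $u,u'$. The edge $uu'$ can then be exchanged for an interaction $ff'$. In §5.3 and §5.4 we produce that interaction by changing $O(n)$ pairwise couplings by $O(n^{-1/2})$ each. Throughout, $b=2m+1$ and $k=m+2$.

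### 5.1 Blocks with long-range order

This is the only step that uses the condition on $\beta$.

**Lemma 2.** *For every large even $n_0$, there is a graph with at most $2n_0$ vertices and maximum degree $d$ that has a root $o$ and $M\asymp n_0$ other vertices, called ports, with two properties. The root and the ports have degree two. With zero fields and all couplings equal to $\beta$, the average $\bar y$ of the port spins satisfies $\mathbb E[y_o\bar y]\gtrsim1$.*

*Proof.* For a symmetric law $p$ on $\{\pm1\}^2$ with marginal $\bar p$, let

$$
\Phi(p)=\tfrac d2\big(\beta\,\mathbb E_p[yy']+\operatorname{Ent}(p)\big)-(d-1)\operatorname{Ent}(\bar p),
$$

where $\operatorname{Ent}$ is Shannon entropy. Put $\vartheta=\tanh\beta$ and $p_\xi(y,y')=\frac14(1+\xi(y+y')+\vartheta yy')$. Among laws with mean zero, $p_0$ maximizes $\Phi$. Expanding the entropies gives

$$
\Phi(p_\xi)-\Phi(p_0)=\frac{(d-1)\vartheta-1}{2(1+\vartheta)}\,\xi^2+O(\xi^4),
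$$

which is positive for small $\xi\neq0$. By continuity, there are $\xi_0,c>0$ such that $\Phi(p)\le\max\Phi-2c$ whenever the mean of $\bar p$ lies in $[-\xi_0,\xi_0]$.

Consider the pairing model for $d$-regular graphs on $n_0$ vertices. The type of a configuration is its empirical law on directed edges, and there are polynomially many types. By Stirling's formula, the configurations of type $p$ have expected total weight at most $n_0^{O(1)}e^{n_0\Phi(p)}$.

The graph is simple and connected with probability bounded away from zero [21]. Moreover, the partition function of a ferromagnet is at least its Bethe approximation [22], which on a $d$-regular graph is at least $e^{n_0\max\Phi}$. By Markov's inequality, some simple connected $d$-regular graph therefore satisfies

$$
\mathbb P\Big(\Big|\sum_iy_i\Big|\le\xi_0n_0\Big)\le e^{-cn_0}.\tag{3}
$$

Fix an integer $D>4\beta/c$, and choose a maximal set $U$ of vertices at pairwise distances greater than $2D$. Packing and covering by balls give $n_0/d^{2D+1}\le|U|\le n_0/D$. Subdivide one edge at each vertex of $U$.

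Summing out a new vertex replaces one coupling by a number in $(0,\beta)$. The probability in (3) thus grows by at most $e^{2\beta|U|}\le e^{cn_0/2}$. Hence $\sum_{i,j}\mathbb E[y_iy_j]\gtrsim n_0^2$, where the sum is over old vertices.

Every old vertex $i$ is within distance $2D+1$ of a new vertex $\pi(i)$, and $\pi$ has bounded fibers. Griffiths' inequalities state that correlations are nonnegative, are at least $\vartheta$ on edges, and satisfy $\mathbb E[y_iy_j]\ge\mathbb E[y_iy_l]\,\mathbb E[y_ly_j]$. It follows that

$$
\mathbb E[y_{\pi(i)}y_{\pi(j)}]\ge\vartheta^{4D+2}\,\mathbb E[y_iy_j].
$$

The correlations among new vertices therefore sum to $\gtrsim n_0^2$. Take the new vertex with the largest row sum as the root, and the other new vertices as ports. ∎

### 5.2 A proxy for one spin

A *star* consists of a spin $u$ joined, with coupling $\beta$, to the roots of $b$ copies of this block. Given $u$, the blocks are independent. Their port averages satisfy $\mathbb E[\bar y_i\mid u]=\kappa u$, where $\kappa\gtrsim1$ is $\tanh\beta$ times the correlation in Lemma 2. Define

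$$
f=\operatorname{Maj}(\bar y_1/\kappa,\dots,\bar y_b/\kappa),
$$

where $\operatorname{Maj}$ is the multilinear polynomial that equals majority on $\{\pm1\}^b$. This polynomial is odd, and it is identically $u$ once $m+1$ of its arguments are set to $u$. Conditioning on $u$ and on at most $m$ blocks replaces each of the other arguments by its mean $u$. Therefore

$$
\mathbb E[fg]=\mathbb E[ug]\quad\text{whenever $g$ depends only on $u$ and at most $m$ blocks.}\tag{4}
$$

The *core* consists of two independent stars, with centers $u,u'$, proxies $f,f'$ and joint law $Q$. For small $a,z$, define

$$
Q_{a,z}=\frac{(1+a\,uu')(1+z\,ff')}{1+az}\,Q .
$$

This is a probability measure, because $f$ is bounded, $\mathbb Eu=\mathbb Ef=0$ and $\mathbb E[uf]=1$.

**Lemma 3.** *The laws $Q_{a,-a}$ and $Q$ have the same moments up to order $m$. If $m$ is odd, then $Q_{a,0}$ and $Q_{0,a}$ have the same moments up to order $m+2$.*

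*Proof.* Write a monomial as $gg'$, with one factor from each star. If both degrees are at most $m$, then (4) gives $\mathbb E[fg]=\mathbb E[ug]$ and $\mathbb E[ufg]=\mathbb Eg$, and likewise for $g'$. Expanding the density proves the first claim.

For the second claim, the moments differ by $a(\mathbb E[ug]\,\mathbb E[u'g']-\mathbb E[fg]\,\mathbb E[f'g'])$. If either degree is even, both products vanish by spin-flip symmetry. Otherwise the total degree is even, hence at most $m+1$. Each degree is then at most $m$, and (4) applies. ∎

### 5.3 Parity gates and rings

We next realize many-body interactions with auxiliary spins. The difficulty is that the moments of these spins are observed as well.

**Lemma 4 (Gates).** *There are constants $\tau_0\in(0,\frac14]$ and $J_{\min}>0$ with the following property. For $q\in\{2k,2k+2\}$, there is a fixed graph of maximum degree four, with terminals $w_1,\dots,w_q$ of degree one. It carries couplings that depend smoothly on $\tau\in[-2\tau_0,2\tau_0]$ and have magnitudes in $[J_{\min},\beta]$. With zero fields, summing out the non-terminal spins gives a weight proportional to $1+\tau w_1\cdots w_q$.*

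*Proof.* We first build a directed acyclic network. A new spin $v$ has at most three parents $p_i$, with weights $0<|\gamma_i|\le\beta$, and has conditional law

$$
\frac{\exp(v\sum_i\gamma_ip_i)}{2\cosh(\sum_i\gamma_ip_i)} .
$$

The logarithm of the denominator is an even function of at most three spins. It is thus a constant plus pairwise couplings among the parents. These have magnitude at most $\beta$, because $\log\cosh$ is $1$-Lipschitz. So the network is a zero-field Ising model whose total weight does not depend on the terminals.

A spin with one parent is a *copy*; it multiplies the conditional mean by a nonzero constant. By inserting copies, we arrange three things:

- Terminals and spins with several parents have one child.
- Copies have at most two children.
- The parents of a spin with several parents are copies with no other child.

All degrees are then at most four.

A spin with two parents has conditional mean $Ap_1+Bp_2$, where $A\pm B=\tanh(\gamma_1\pm\gamma_2)$. Any small nonzero $A,B$ can be obtained. A spin with three parents and weights $\beta$ has conditional mean

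$$
c_1(p_1+p_2+p_3)+c_3\,p_1p_2p_3,\qquad c_3=\tfrac14(\tanh3\beta-3\tanh\beta)\ne0 .
$$

Three successive two-parent spins subtract the linear terms. This gives a unit whose output has conditional mean equal to a nonzero multiple of the product of its three inputs.

Since $q-1$ is odd, chaining units yields a copy $v$ whose conditional mean is a nonzero multiple of $w_1\cdots w_{q-1}$. Let $v'$ be a copy of $w_q$. Then $\mathbb E[vv'\mid w]=c\,w_1\cdots w_q$ with $c\ne0$.

Finally, join $v$ and $v'$ by a two-edge path with couplings $\beta$. Its effective coupling is $\beta'=\operatorname{artanh}(\tanh^2\beta)\in(0,\beta)$. Add a direct edge with coupling $-\beta'+\operatorname{artanh}(\tau/c)$. Together these multiply the weight by a constant times $1+(\tau/c)vv'$, which proves the claim for small $\tau_0$. ∎

For a large integer $j_0$, set

$$
R=2bj_0,\qquad\delta=\tau_0^R,\qquad N=\lceil\delta^{-2}\rceil,
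$$

so that $R\asymp\log N$.

**Lemma 5 (Rings).** *Let $S$ be a set of spins of even size between $2$ and $R$, and let $|\lambda|\le R\delta^2$. One can attach $O(R)$ auxiliary spins of degree at most four, using two edges at each spin of $S$, so that the following hold.*

1. *The graph does not depend on $\lambda$, the fields are zero, and the couplings have magnitudes in $[J_{\min},\beta]$.*
2. *Summing out the auxiliary spins gives a weight proportional to $e^{\lambda y_S}$.*
3. *Let $\Psi_\lambda(y)$ be the conditional mean of a product of $j\le k$ auxiliary spins. Then $\Psi_\lambda$ is uniformly within $O(\delta)$ of a bounded function of at most $j$ spins of $S$, and $|d\Psi_\lambda/d\lambda|\lesssim1/(R\delta)$.*

*Proof.* Let $\Gamma$ be the multigraph on $\{1,\dots,R\}$ that joins vertices at cyclic distance at most $k$ and has an extra edge $\{2i-1,2i\}$ for each $i\le|S|/2$. It remains connected after any $k$ or fewer vertices are deleted, since at most one gap between consecutive survivors exceeds $k$.

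Put a *wire* spin $w_e$ on each edge and a gate of strength $\tau_i$ at each vertex $i$. The terminals of that gate are the incident wires and, if $i\le|S|$, the $i$th spin $y_i$ of $S$. Set $y_i=1$ for $i>|S|$. We call this a ring.

Summing out the interiors of the gates leaves the weight $\prod_i(1+\tau_iy_i\prod_{e\ni i}w_e)$. Expand it over vertex sets $U$, and write $\tau_U=\prod_{i\in U}\tau_i$. After multiplying by $w_F$ and summing over the wires, only sets with edge boundary $F$ survive. Since $\Gamma$ is connected, there are either no such sets or two complementary ones. The total weight is therefore proportional to $1+\tau_1\cdots\tau_R\,y_S$, and $\mathbb E[w_F\mid y]$ is either zero or

$$
\frac{\tau_Uy_U+\tau_{U^c}y_{U^c}}{1+\tau_1\cdots\tau_R\,y_S}.\tag{5}
$$

Attach two rings to $S$. The first has strengths $-\tau_0,\tau_0,\dots,\tau_0$. The second has all strengths equal to the positive number $\tau$ with $\tau^R=\tanh(\operatorname{artanh}\delta+\lambda)$. Their combined weight is proportional to $(1-\delta y_S)(1+\tau^Ry_S)\propto e^{\lambda y_S}$. Moreover,

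$$
\tau^R=\delta(1+O(R\delta)),\qquad \tau\le2\tau_0,\qquad|d\tau/d\lambda|\lesssim1/(R\delta).
$$

The rings are independent given $y$, so it suffices to prove property 3 for one ring. Assign each of the $j$ spins to a gate containing it, and let $A$ be the set of these gates. Given the wires and $y$, the mean of the product depends only on the terminals of gates in $A$. It is thus a combination of $O(1)$ monomials $w_Fy_B$, where $B\subseteq A$ and every edge of $F$ meets $A$. The coefficients and their $\tau$-derivatives are bounded.

Since $\Gamma-A$ is connected and contains no edge of $F$, we may take $U\subseteq A$ in (5). Then $|U^c|\ge R-k$, so (5) equals $\tau_Uy_U+O(\delta)$. This proves the first assertion. The $\tau$-derivative of (5) is bounded because $l\tau^{l-1}\le1$ for all integers $l\ge1$, which proves the second. ∎

### 5.4 A sparse form of the interaction

A pair of rings has size $O(R)$, so we can afford $O(N/R)$ pairs. Independent sampling of that many parities would lose a factor $\sqrt R$. To avoid the loss, we use the Gram–Schmidt walk [19] in the following form.

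> If $v_r$ are finitely many vectors of norm at most one in a Euclidean space, and $p\in[0,1]$, then there are random $\xi_r\in\{0,1\}$ such that $X=\sum_r(\xi_r-p)v_r$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{C\|v\|^2}$ for all $v$, with $C$ absolute.

View $ff'$ as a polynomial in the $2b$ port averages. Let $K\ge1$ bound the sum of its absolute coefficients, uniformly in the block size. Put $z_0=\tau_0^{2b}/K$ and $a_0=(z_0/2)\wedge\tanh\beta$.

**Lemma 6.** *For a suitable block size $M\asymp N$, there are at most $2N/R$ disjoint sets $S_r$ of ports, of even sizes between $2$ and $R$, and functions $\lambda_r(z)$ with $|\lambda_r|\le R\delta^2$ and $|\lambda_r'|\lesssim R\delta^2$, such that the laws*

$$
\widetilde Q_{a,z}\propto(1+a\,uu')\exp\Big(\sum_r\lambda_r(z)\,y_{S_r}\Big)\,Q
$$

*have the following property. For every monomial $g$ of degree at most $k$, the function $\mathbb E_{\widetilde Q_{a,z}}g-\mathbb E_{Q_{a,z}}g$ is $O(\delta)$-Lipschitz on $|a|,|z|\le a_0$.*

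*Proof.* *Expansion.* Write

$$
\log(1+zff')=\sum_{j\ge1}(z/z_0)^jV_j,\qquad V_j=\frac{(-1)^{j+1}}{j}(z_0ff')^j .
$$

The absolute coefficients of $V_j$ sum to at most $\tau_0^{2bj}$, and its monomials have even degrees between $2$ and $2bj$. In particular, $|V_j|\le\delta$ for $j>j_0$.

For $j\le j_0$, split each monomial of $V_j$, with coefficient $\gamma$, into $\lceil N|\gamma|\rceil$ equal terms. Term $r$ has coefficient $\gamma_r$, degree $s_r$ and level $j(r)$. The number of monomials is polylogarithmic in $N$. Hence there are at most $N$ terms, and

$$
|\gamma_r|\le1/N,\qquad\sum_rs_r\lesssim N,\qquad\sum_r|\gamma_r|s_r^2\lesssim1 .
$$

*Sampling.* Choose $M\asymp N$ larger than this bound on $\sum_rs_r$. Replace each occurrence of a port average, in every term, by a port of the same block, drawn uniformly without replacement. Term $r$ becomes $\gamma_ry_{S_r}$, and the sets $S_r$ are disjoint.

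Fix the spins, and let $Z_r$ be $y_{S_r}$ minus the monomial it replaces. Then $|Z_r|\le2$. With independent draws, $Z_r$ and $Z_{r'}$ would be independent and centered for $r\ne r'$. The draws for two terms can be coupled to independent draws except with probability $(s_r+s_{r'})^2/M$. Thus $|\mathbb EZ_rZ_{r'}|\lesssim(s_r+s_{r'})^2/M$. Averaging over spins drawn from $Q$, we can fix sets for which

$$
\sum_{j\le j_0}\Big\|\sum_{j(r)=j}\gamma_ry_{S_r}-V_j\Big\|_{L^2(Q)}^2\lesssim\delta^2.\tag{6}
$$

*Thinning.* In $L^2(Q)^{j_0}\oplus\mathbb R$, let $\sqrt2\,v_r$ have $N\gamma_ry_{S_r}$ in slot $j(r)$, last coordinate $1$, and zeros elsewhere. Apply the Gram–Schmidt walk with $p=1/R$. Since $X$ lies in a space of dimension at most $N$, we have $\mathbb E\|X\|^2\lesssim N$.

Call $g\chi$ a *test* if $g$ is a monomial of degree at most $k$ and $\chi\in\{1,uu',ff',uu'ff'\}$. There are $N^{O(1)}$ tests, all bounded. By Markov's inequality and a union bound, some outcome has these properties:

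- $\|X\|\lesssim\sqrt N$.
- The last coordinate of $X$ is $O(\sqrt{\log N})$.
- Each slot of $X$ has inner product $O(\sqrt{\log N})$ with each test.

Keep the terms with $\xi_r=1$. By the second property there are at most $2N/R$ of them. Set

$$
\lambda_r(z)=R\gamma_r(z/z_0)^{j(r)},\qquad D_j=\sum_{j(r)=j}\xi_rR\gamma_ry_{S_r}-V_j,
$$

where the sum is empty for $j>j_0$. Thinning changes level $j$ by $\sqrt2R/N$ times slot $j$ of $X$. With (6), this gives, for all $j$ and all tests,

$$
\|D_j\|_\infty\lesssim1,\qquad\|D_j\|_2\lesssim R\delta,\qquad|\mathbb E_Q[g\chi D_j]|\lesssim\delta.\tag{7}
$$

*Moments.* Since $|z|\le z_0/2$, the function $D=\sum_j(z/z_0)^jD_j$ and its $z$-derivative $D'$ also satisfy (7). Define

$$
\mathcal E_g(a,z)=\mathbb E_Q\big[g\,(1+a\,uu')(1+z\,ff')(e^D-1)\big].
$$

We have $e^D-1=D+O(D^2)$ and $e^DD'=D'+O(|DD'|)$. So $\mathcal E_g$ and both its partial derivatives are $O(\delta+R^2\delta^2)=O(\delta)$. The lemma follows from

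$$
\mathbb E_{\widetilde Q_{a,z}}g-\mathbb E_{Q_{a,z}}g=\frac{\mathcal E_g-\mathcal E_1\,\mathbb E_{Q_{a,z}}g}{1+az+\mathcal E_1}.\qquad∎
$$

### 5.5 Proof of Proposition 1

Start with the core, and add the edge $uu'$ with coupling $\operatorname{artanh}a$. Attach the rings of Lemma 5 to each $S_r$, with parameter $\lambda_r(z)$. This defines $\theta(a,z)$, and its marginal on the core is $\widetilde Q_{a,z}$.

The centers have degree at most $b+1\le d$. Roots, ports and auxiliary spins have degree at most four. Thus property 1 holds. There are $O(N)$ spins, and successive values of $j_0$ change $N$ by a bounded factor. After adding isolated spins, we may therefore assume that there are exactly $n$ spins and that $\delta\asymp n^{-1/2}$.

Fix a monomial of degree at most $k$ in the full model, and let $\Psi_z$ be its mean given the core. Distinct rings are independent given the core. By Lemma 5,

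$$
|\Psi_z-\Psi_{z'}|\lesssim\delta|z-z'|,\qquad|\Psi_z-G_z|\lesssim\delta,
$$

where $G_z$ is a bounded function of at most $k$ core spins.

Let $\widetilde{\mathbb E}$ and $\widetilde{\mathbb E}'$ denote expectation under $\widetilde Q_{a,z}$ and $\widetilde Q_{a',z'}$, and put $\varrho=|a-a'|+|z-z'|$. Since $\sum_r|\lambda_r'|\lesssim1$, these laws are within $O(\varrho)$ in total variation. The two moments differ by

$$
(\widetilde{\mathbb E}-\widetilde{\mathbb E}')G_z+(\widetilde{\mathbb E}-\widetilde{\mathbb E}')(\Psi_z-G_z)+\widetilde{\mathbb E}'(\Psi_z-\Psi_{z'}).
$$

The last two terms are $O(\delta\varrho)$. By Lemma 6, applied to the $O(1)$ monomials of $G_z$, the first term is

$$
\mathbb E_{Q_{a,z}}G_z-\mathbb E_{Q_{a',z'}}G_z+O(\delta\varrho).
$$

Lemma 5 also shows that $G_z$ depends on no more spins than the degree of the original monomial. For the pairs and orders in properties 2 and 3, the two expectations are therefore equal by Lemma 3. ∎

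## 6 Stability Guarantees

Fix $\theta,\theta'\in\mathcal I$ whose moments $\mu_k$ differ by at most $\epsilon$, and let $e_i=H_i'-H_i$.

### 6.1 Weak coupling

In this subsection $C$ denotes absolute constants. Put $\eta=1-d\beta$, $s=\beta\sqrt d$ and $\sigma=\operatorname{sech}^22$. Then $s^2\le c_0\eta^5$ and $s\sqrt d<1$. Every model on the segment from $\theta$ to $\theta'$ satisfies

$$
|H_i|\le2,\qquad\sum_j|J_{ij}|\le1-\eta,\qquad\sum_jJ_{ij}^2\le s^2\le\sigma\eta/2 .
$$

**Lemma 7.** *In any such model, for all functions $F,G$ and all affine $g$,*

$$
|\operatorname{Cov}(F,G)|\le\frac2\eta\sum_i\|\partial_iF\|_2\,\max_j\|\partial_jG\|_2,\qquad\operatorname{Var}F\le\frac2\eta\sum_i\|\partial_iF\|_2^2,\qquad\operatorname{Var}g\ge\frac{\sigma^2}2\sum_j(\partial_jg)^2 .
$$

*Proof.* Let $\mathcal L=\sum_j(\tanh H_j-x_j)\partial_j$ be the Glauber generator. Solve $-\mathcal L\phi=F-\mathbb EF$, and set $v_j=\partial_j\phi$. By (1),

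$$
|\operatorname{Cov}(F,G)|\le\sum_j\|v_j\|_2\|\partial_jG\|_2.\tag{8}
$$

Apply $\partial_i$ to the equation for $\phi$, using $\partial_i(AB)=A\,\partial_iB+(\partial_iA)(B-2x_i\partial_iB)$. This gives

$$
\partial_iF=v_i-\mathcal Lv_i-\sum_{j\ne i}(\partial_i\tanh H_j)(v_j-2x_i\partial_jv_i).
$$

Multiply by $v_i$ and take expectations. We have $|\partial_i\tanh H_j|\le|J_{ij}|$ and $-\mathbb E[v_i\mathcal Lv_i]\ge\sigma\sum_j\|\partial_jv_i\|_2^2$. The terms involving $\partial_jv_i$ are absorbed by

$$
2|J_{ij}|\,\|v_i\|_2\|\partial_jv_i\|_2\le\sigma\|\partial_jv_i\|_2^2+\sigma^{-1}J_{ij}^2\|v_i\|_2^2 .
$$

What remains is $(1-\eta/2)\|v_i\|_2\le\|\partial_iF\|_2+\sum_j|J_{ij}|\,\|v_j\|_2$.

The matrix $(|J_{ij}|)$ has norm at most $1-\eta$ on both $\ell_1$ and $\ell_2$. In either norm, the vector $(\|v_i\|_2)_i$ is thus at most $2/\eta$ times $(\|\partial_iF\|_2)_i$. With (8), this proves the first two claims.

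For the third, let $g_j=\partial_jg$ and $\psi=\sum_jg_j(x_j-\tanh H_j)$. By (1), we have $\operatorname{Cov}(g,\psi)\ge\sigma\sum_jg_j^2$ and

$$
\mathbb E\psi^2\le\sum_jg_j^2+\sum_{j,l}|g_jJ_{jl}g_l|\le2\sum_jg_j^2 .
$$

Now apply Cauchy–Schwarz. ∎

**Proof of Theorem 2(a).** Since $\mathcal I$ is bounded, we may assume $\epsilon\le s^2$. Index the segment by $t\in[0,1]$. Put $\bar x=\mathbb E_0x$, $\zeta_i=\operatorname{artanh}\bar x_i$ and $\ell_i^t=H_i^t-\zeta_i$. In this proof, $|g|$ refers to coefficients in the basis $1,(x_j-\bar x_j)_j$.

*The local fields fluctuate little.* Lemma 7 and Taylor's theorem give

$$
|\mathbb E_tx_i-\tanh\mathbb E_tH_i^t|\le s^2/\eta.\tag{9}
$$

At $t=0$ and $t=1$, this shows that the constant coefficient of $\ell_i^t$ has magnitude at most $Cs^2/\eta$. By linearity the same holds for all $t$, and so $|\ell_i^t|\le Cs$. Using (9) again,

$$
\|\mathbb E_tx-\bar x\|_\infty\le Cs^2/\eta+(1-\eta)\|\mathbb E_tx-\bar x\|_\infty .
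$$

Hence $\|\mathbb E_tx-\bar x\|_\infty\le Cs^2/\eta^2$. Every affine $g$ of at most $2d$ spins therefore has $|\mathbb E_tg|\le C|g|$. Apply the variance bound to $g$, and then to $g^2$, for which $\partial_j(g^2)=2g_j(g-g_jx_j)$. Under every $\mathbb E_t$, we obtain

$$
\|g\|_4\le C|g|/\sqrt\eta.\tag{10}
$$

*The nonlinear remainder varies little.* Choose $i$ to maximize $\rho=|e_i|$. Let $\nu=1-\bar x_i^2\ge\sigma$ and $r(y)=\tanh(\zeta_i+y)-\bar x_i-\nu y$. Then $|r'(y)|\le|y|$ and $|r(y)|\le y^2/2$. Define $B(t)=\mathbb E_t[r(\ell_i^t)e_i]$. With $\mathcal H$ as in Lemma 1,

$$
B'(t)=\mathbb E_t[r'(\ell_i^t)e_i^2]+\operatorname{Cov}_t\big(r(\ell_i^t)e_i,\mathcal H\big).
$$

The product rule gives

$$
|\partial_j(r(\ell_i^t)e_i)|\le\tfrac12\,\ell_i^t(x)^2\,|\partial_je_i|+|J_{ij}^t|\,\big(|\ell_i^t(x)|+2s\big)\big(|e_i(x)|+2\rho\big).
$$

By (10), the $L^2$ norms of these derivatives sum to at most $C(\sqrt d\,s^2+s)\rho/\eta\le Cs\rho/\eta$. Also $\|\partial_j\mathcal H\|_2=\|e_j\|_2\le C\rho/\sqrt\eta$. Lemma 7 and Hölder's inequality now yield $|B'(t)|\le Cs\eta^{-5/2}\rho^2\le C\sqrt{c_0}\,\rho^2$.

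*Conclusion.* Since $e_i$ does not involve $x_i$, identity (1) gives $B(t)=\mathbb E_t[(x_i-\bar x_i-\nu\ell_i^t)e_i]$. Therefore

$$
\nu\,\mathbb E_0e_i^2=B(0)-B(1)-(\mathbb E_0-\mathbb E_1)\big[(x_i-\bar x_i-\nu\ell_i^1)e_i\big]\le C\sqrt{c_0}\,\rho^2+C\sqrt d\,\rho\,\epsilon,
$$

because the bracket is a quadratic polynomial whose absolute coefficients sum to at most $C\sqrt d\,\rho$. By Lemma 7, the left side is at least $\sigma^3\rho^2/2$. For small $c_0$ we get $\rho\le C\sqrt d\,\epsilon$, and hence $\|\theta-\theta'\|_\infty\le Cd\,\epsilon$. ∎

### 6.2 High order

**Proof of Theorem 2(b).** Write $H_i=A+B$, where $A$ and $B$ each involve at most $\lceil d/2\rceil$ spins. Let $G=(1+x_i)e^{-2A}-(1-x_i)e^{2B}$. A direct calculation gives

$$
\mathbb E_{\theta'}[G\mid(x_j)_{j\ne i}]=\frac{2e^{B-A}\sinh e_i}{\cosh H_i'} .
$$

Under $\theta$, the same conditional mean is zero. Thus $\mathbb E_\theta[Ge_i]=0$, whereas $\mathbb E_{\theta'}[Ge_i]\gtrsim|e_i|^2$ by (2). The polynomial $Ge_i$ has degree at most $\lceil d/2\rceil+2$, and its absolute coefficients sum to $O(|e_i|)$. Hence $|e_i|\lesssim\epsilon$ for every $i$. ∎

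## 7 Statistical Guarantees

We observe independent samples $x^{(t)}\sim\mathbb P_{\theta_t}$ for $t=0,\dots,T$, where

$$
\theta_t\in\mathcal I,\qquad\|\mu(\theta_t)-\mu(\theta_{t-1})\|_\infty\le1/T.\tag{11}
$$

Let $\mathcal R(n,T)=\inf_{\widehat\theta}\sup\mathbb E\max_t\|\widehat\theta_t-\theta_t\|_\infty$. The infimum is over all estimators, and the supremum is over sequences satisfying (11).

**Theorem 3 (Minimax rate with one sample per time).** *Let $n$ be large and $T\ge1$. Then*

$$
\mathcal R(n,T)\asymp1\wedge\Big(\frac{\Lambda\log(nT)}T\Big)^{1/3},
$$

*where $\Lambda=\sqrt n$ if $d\ge6$ and $(d-1)\tanh\beta>1$, and $\Lambda=1$ under the condition of Theorem 2(a).*

*Proof.* Let $r$ denote the claimed rate.

*Upper bound.* We may assume $r<1$. By Theorems 1 and 2, $\|\theta_t-\theta_s\|_\infty\lesssim\Lambda|t-s|/T$. Fix $t$ and $i$. Let $\widehat{\mathbb E}$ be the sample average over $w=\lceil rT/\Lambda\rceil$ consecutive times that include $t$. Both $\sqrt{\log(nT)/w}$ and $\Lambda(w-1)/T$ are at most $r$.

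Among the local fields at $i$ allowed by $\mathcal I$, choose $\widehat H$ to minimize the pseudolikelihood score

$$
\Xi(H)=\max_{g\in\{1\}\cup\{x_j:\,j\ne i\}}\big|\widehat{\mathbb E}[(x_i-\tanh H)g]\big| .
$$

Let $H_i^t$ be the true local field at time $t$. Replacing it by $H_i^s$ in the summand at time $s$ changes that summand by $O(r)$ and makes it centered. By Hoeffding's inequality, two statements hold for all $t$ and $i$ with probability at least $1-1/(nT)$:

- $\Xi(H_i^t)\lesssim r$.
- Every empirical moment of order at most two is within $O(r)$ of its expectation.

On this event, $e=\widehat H-H_i^t$ satisfies, by (2),

$$
|e|^2-O(r|e|^2)\lesssim\widehat{\mathbb E}e^2\lesssim\widehat{\mathbb E}\big[(\tanh\widehat H-\tanh H_i^t)e\big]\lesssim r|e| .
$$

Since $|e|\lesssim1$, we get $|e|\lesssim r$. Read each parameter from one of the fitted fields containing it. The loss is bounded, so the failure event contributes $O(1/(nT))=O(r)$.

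*Lower bound for $\Lambda=\sqrt n$.* Use the path $\theta(a,-a)$ of Proposition 1 with $m=2$. Its moments are $C/\sqrt n$-Lipschitz in $a$. By Lemma 1, its divergence from $\theta(0,0)$ is $O(a^2)$.

Let $A=cr$ for a small constant $c$, and let $w=\lceil CAT/\sqrt n\rceil$. For each multiple $t_0$ of $2w$ in $[0,T]$, consider the sequence of models with

$$
a_t=A\,(1-|t-t_0|/w)_+ .
$$

Each sequence satisfies (11). The sequences are at distance at least $A$ from one another and from the sequence $a_t\equiv0$. Their divergences from the latter are $O(wA^2)=O(A^2+TA^3/\sqrt n)$.

If $T\le\sqrt n$, this is $O(c^2)$, and Le Cam's two-point bound gives $\mathcal R\gtrsim A$. If $T>\sqrt n$, it is $O(c^2\log(nT))$, while the number of sequences is at least a constant times

$$
T\wedge(\sqrt n/A)\ge\big(nT/\log(nT)\big)^{1/3}.
$$

Fano's inequality then gives $\mathcal R\gtrsim A$ for small $c$. See [23, Chapter 2] for both bounds.

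*Lower bound for $\Lambda=1$.* Take $n$ independent spins, and use $a_t$ as the field of one of them, with $w=\lceil AT\rceil$. The divergences are again $O(c^2\log(nT))$. Varying the spin and $t_0$ gives at least a constant times $n(T\wedge A^{-1})\ge(nT/\log(nT))^{1/3}$ sequences, so Fano's inequality applies. ∎

**Remark.** Assumption 4 of [1] also bounds the second derivative of a path interpolating the moments. A polynomial barrier persists under that assumption for every $d\ge4$ above the threshold. Let $\mu^0,\mu^1$ be the moments of $\theta(a,0)$ and $\theta(0,a)$, with $m=1$ and $a$ a small constant. Let $\chi$ be a smooth bump supported in $(-1,1)$ with maximum $\chi(0)=1$. The path $\xi\mapsto\mu^0+\chi(T\xi-t)(\mu^1-\mu^0)$ has first and second derivatives bounded by one when $T\le n^{1/4}$. It changes the model only at time $t$, at divergence $O(a^2)$. So every estimator has constant worst-case error for $T\le n^{1/4}$, and the bias in the discrete guarantees of [1] cannot be removed when $T$ is polylogarithmic.

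## 8 Conclusion

Above the tree uniqueness threshold, recovering a sparse binary MRF from low-order moments magnifies entrywise errors by $\Theta(\sqrt n)$ in the worst case. When the marginals drift over time, the same factor enters the minimax rate. To obtain logarithmic guarantees at strong coupling, one can instead assume slow variation of the couplings, or of the moments of order $\lceil d/2\rceil+2$. Our examples are designed to be extremal, and their constants are small; we make no claim about typical graphs.

Two directions remain open. The first is to close the remaining gaps: the window between Theorem 2(a) and the uniqueness threshold, the smallest degrees, and at most two moment orders when $4$ does not divide $d$. The second is to find the exact horizon needed under bounded second derivatives, which our results place between $n^{1/4}$ and $\sqrt n\log n$.
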